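# Why Does the Metropolis Chain for an Exponentially Decaying Target Have a Spectral Gap?

Claude

*Autonomous unpublished manuscript*

Diaconis and Saloff-Coste proved that the Metropolis chain on a path has a spectral gap bounded below independently of the length, provided the target decays at least geometrically. We obtain their bound, with its sharp constant, from one application of the triangle inequality to a function and its shift. The same argument handles interior peaks and grids. Short proofs of their running time estimates are included.

## 1. INTRODUCTION

Take a finite interval of integers $\mathfrak X$ with at least two points, and a positive probability $\pi$ on it. The Metropolis chain [8] proposes a step to the left or right, each with chance $\frac12$, and accepts according to the ratio of the weights:

$$M(x,y)=\tfrac12\min\{1,\pi(y)/\pi(x)\}\qquad\text{for } x,y\in\mathfrak X,\ |x-y|=1.$$

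With the remaining probability it stays at $x$. The chain is reversible, and the edge from $i-1$ to $i$ carries the flow

$$Q(i)=\pi(i)M(i,i-1)=\tfrac12\min\{\pi(i-1),\pi(i)\}.$$

Write $1=\beta_0>\beta_1\geq\beta_2\geq\cdots$ for the eigenvalues of $M$ and $\|\cdot\|_2$ for the norm of $\ell^2(\pi)$. The Dirichlet form is

$$\mathscr E(f|f)=\langle (I-M)f|f\rangle=\sum_i Q(i)\,(f(i)-f(i-1))^2. \tag{1.1}$$

The only background needed for the main proof is Rayleigh's principle,

$$1-\beta_1=\min_{f\text{ nonconstant}}\frac{\mathscr E(f|f)}{\operatorname{var}(f)},\qquad \operatorname{var}(f)=\min_{b\in\mathbb R}\|f-b\|_2^2. \tag{1.2}$$

The paper [4] of Diaconis and Saloff-Coste is a survey whose new results appear in its Section 6. The one designated there as the main result is Proposition 6.1, a bound on $\beta_1$ for exponentially decaying $\pi$. Their proof joins each pair of states by a path and, following a suggestion of Sokal, weights the edges by a power of $Q$. It then applies Cauchy–Schwarz, estimates the congestion by two geometric series, and optimizes the power.

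Several other routes are known. Cheeger's inequality, as in Lawler and Sokal [6], gives the right order but in its usual form loses the constant. The Hardy inequalities of Miclo [9] and of Chen and Saloff-Coste [2] determine the gap of any birth and death chain up to a universal factor. The sharp constant can be reached by inserting a suitable exponential test function into a general theorem, such as M.-F. Chen's variational formula [3] or the drift and coupling bound of Lund and Tweedie [7]. Taghvaei and Mehta [11] give an analytic treatment of drift conditions. The shortest direct argument we know, and the closest to ours, is given for the M/M/1 queue by Chafaï and Joulin [1, Remark 3.5]. We compare the two after the proof.

Section 2 proves the main result, without paths, couplings, test functions, or a parameter to optimize. The rest of the paper is supplementary. Section 3 applies the argument to other targets. Section 4 derives the total variation estimates of [4], including Proposition 6.2 and Theorem 6.5 there, from a standard coupling.

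## 2. EXPONENTIAL DECAY

Let $\mathfrak X=\{0,1,\dots,n-1\}$, and suppose that for some $0<r<1$,

$$\pi(i)\le r^2\,\pi(i-1),\qquad 1\le i\le n-1. \tag{2.1}$$

The hypothesis in [4] is that $\pi(i)\propto a^{h(i)}$, with $0<a<1$ and $h(i+1)-h(i)\ge c\ge1$. This gives (2.1) with $r=a^{c/2}$, and does so for every $c>0$.

**THEOREM 2.1** (Diaconis and Saloff-Coste). *Under* (2.1),

$$\beta_1\le 1-\frac{(1-r)^2}{2}.$$

*Proof.* Adding a constant to $f$ changes neither $\mathscr E(f|f)$ nor $\operatorname{var}(f)$, so in (1.2) we may assume $f(0)=0$. Define the shift of $f$ by $Sf(0)=0$ and $Sf(i)=f(i-1)$ for $i\geq1$. By (2.1),

$$\|Sf\|_2^2=\sum_{i=1}^{n-1} f(i-1)^2\,\pi(i)\le r^2\|f\|_2^2. \tag{2.2}$$

Since $\pi$ decreases, $Q(i)=\pi(i)/2$, and (1.1) says that $2\mathscr E(f|f)=\|f-Sf\|_2^2$. Hence

$$\sqrt{2\mathscr E(f|f)}=\|f-Sf\|_2\ \ge\ \|f\|_2-\|Sf\|_2\ \ge\ (1-r)\|f\|_2\ \ge\ (1-r)\sqrt{\operatorname{var}(f)}.\qquad\blacksquare$$

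*Remarks.* 1. Chafaï and Joulin treat exactly geometric $\pi$, and their argument adapts to (2.1). They too begin by subtracting $f(0)$. They then compute the drift of the function $x\mapsto x$, sum by parts against $f^2$, expand the discrete gradient of $f^2$, apply Cauchy–Schwarz, and solve a quadratic inequality. In our notation that quadratic inequality rearranges to

$$\|f\|_2^2\le\big(r\|f\|_2+\|f-Sf\|_2\big)^2.$$

Thus (2.2) and the triangle inequality replace all five steps. They also explain the constant: $r$ bounds the norm of the shift. The underlying estimate $\|(I-S)^{-1}\|\le(1-\|S\|)^{-1}$ is of course classical, as is the use of Minkowski's inequality for Hardy inequalities with geometric weights.

2. The constant is the best one independent of $n$. For $\pi(i)\propto r^{2i}$ the spectrum is known explicitly, and $\beta_1\to1-(1-r)^2/2$ as $n\to\infty$. See [4, Section 6.1, Remark 4].

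3. The other half of the triangle inequality controls the other end of the spectrum. Estimate (2.2) holds whatever the value of $f(0)$, so for every $f$,

$$\sqrt{2\mathscr E(f|f)}=\|f1_{\{i\ge1\}}-Sf\|_2\le(1+r)\|f\|_2 .$$

Put $\rho=1-(1-r)^2/2$. Then $\beta_{n-1}\ge1-(1+r)^2/2\geq-\rho$, so $|\beta_j|\le\rho$ for all $j\geq1$.

4. Write $M_x^k=M^k(x,\cdot)$. For the chain started at $x=n-1$,

$$\frac{4^{-k}}{\pi(x)}-1\ \le\ \Big\|\frac{M^k_x}{\pi}-1\Big\|_2^2\ \le\ \frac{\rho^{2k}}{\pi(x)}.$$

The upper bound is Remark 3 applied to the mean zero function $1_{\{x\}}/\pi(x)-1$. For the lower bound, keep only the term $y=x$ in $\sum_yM^k(x,y)^2/\pi(y)$ and use $M(x,x)=\frac12$. So for fixed $r$, convergence in $\ell^2$ takes order $\log(1/\pi(n-1))$ steps. This point was left undecided in [4, Section 6.1, Remark 2].

## 3. TWO VARIATIONS

### 3.1. A Peak Anywhere

Fix a point $o$ of the interval $\mathfrak X$ and put $L=\max_x|x-o|$. For $x\ne o$, let $x'$ be the neighbor of $x$ in the direction of $o$. We now allow $r=1$.

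**PROPOSITION 3.1.** *If $0<r\le1$ and $\pi(x)\le r^2\pi(x')$ for all $x\neq o$, then*

$$1-\beta_1\ge\frac1{2(1+r+\cdots+r^{L-1})^2}.$$

*Proof.* Work in the space of functions vanishing at $o$, and set $Sf(x)=f(x')$, $Sf(o)=0$. Again $2\mathscr E(f|f)=\|f-Sf\|_2^2$. Each $y\ne o$ equals $x'$ for at most one $x$, so $\|Sf\|_2\le r\|f\|_2$. On this space $S^L=0$, which gives $f=\sum_{j=0}^{L-1}S^j(f-Sf)$. Therefore

$$\sqrt{\operatorname{var}(f)}\le\|f\|_2\le(1+r+\cdots+r^{L-1})\sqrt{2\mathscr E(f|f)}.\qquad\blacksquare$$

*Remark.* For $r<1$ this extends Theorem 2.1 to an interior peak. For $r=1$ it gives $1-\beta_1\ge1/(2n^2)$ for every unimodal target on $n$ points, which is the eigenvalue bound of [4, Proposition 6.3].

### 3.2. Grids

In this subsection only, let $\mathfrak X=\{0,\dots,n-1\}^d$. The chain proposes each step $\pm e_j$ with chance $1/(2d)$ and rejects steps that leave the grid. An edge $\{x,y\}$ then carries the flow $\min\{\pi(x),\pi(y)\}/(2d)$.

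**PROPOSITION 3.2.** *If $0<r<1$ and $\pi(x)\le r^2\pi(x-e_j)$ whenever $x_j\ge1$, then*

$$1-\beta_1\ge\frac{(1-r)^{2d}}{2d^2}.$$

*Proof.* Assume $f(0)=0$. Put $A_j=\{x:x_{j+1}=\dots=x_d=0\}$ and

$$N_j=\|f1_{A_j}\|_2,\qquad \delta_j=\Big(\sum_{x:\,x_j\ge1}(f(x)-f(x-e_j))^2\pi(x)\Big)^{1/2}.$$

Then $N_0=0$, $N_d=\|f\|_2$, and $\sum_j\delta_j^2=2d\,\mathscr E(f|f)$. On $A_j\setminus A_{j-1}$ write $f(x)=f(x-e_j)+[f(x)-f(x-e_j)]$. The triangle inequality and the computation (2.2) give $N_j\le N_{j-1}+rN_j+\delta_j$. Hence

$$(1-r)^d\|f\|_2\le\sum_j\delta_j\le\sqrt{2d^2\,\mathscr E(f|f)}.\qquad\blacksquare$$

*Remark.* A two-dimensional extension is indicated in [4, Section 6.1, Remark 6]. Saloff-Coste and Uluatam [10] work out such examples, and many others, with weighted paths.

## 4. RUNNING TIMES

Return to an interval. Let $P_t$ denote either $M^t$, for integers $t\ge0$, or $e^{-t(I-M)}$, for real $t\ge0$. In both cases put

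$$D(t)=\max_x\max_{A\subset\mathfrak X}|P_t(x,A)-\pi(A)|.$$

The estimates for polynomial targets in [4] go through moderate growth, local Poincaré inequalities, and Nash inequalities. We neither use nor reprove these. The following known lemma suffices. Part (a) is the argument of Lund and Tweedie [7], and related couplings appear in [2, 5]. Part (b) is the usual eigenfunction bound.

**LEMMA 4.1.** (a) *Let $o$ be an endpoint of $\mathfrak X$ and $0<\varepsilon<1$. If $V\ge1$ and $MV(x)\le(1-\varepsilon)V(x)$ for all $x\ne o$, then $D(t)\le e^{-\varepsilon t}\max V$.*

(b) *If $\mathscr E(f|f)\le\eta\operatorname{var}(f)$ for some nonconstant $f$ and some $\eta\le\frac34$, then $D(t)\ge\frac12e^{-2\eta t}$.*

*Proof.* (a) Run a copy of the chain from every state. At each step, use the same proposed direction for all copies and the same uniform variable to decide acceptance. No two copies move in opposite directions, so their order is preserved, and copies that meet stay together. Let $X_k$ be the copy started at the endpoint opposite $o$, and let $\tau$ be the time it first hits $o$. At time $\tau$ all copies agree. Since $\pi$ is an average of the rows of $M^k$,

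$$D(k)\le \mathbb P(\tau>k)\le \mathbb E[V(X_k);\,\tau>k]\le(1-\varepsilon)^k\max V,$$

where the last inequality follows by induction on $k$. Averaging over a Poisson number of steps gives the continuous time bound.

(b) Take an eigenfunction $\psi$ for $\beta_1$, scaled so that $\psi(x)=\max|\psi|=1$ at some $x$. It has mean zero, so

$$P_t\psi(x)=\sum_y(P_t(x,y)-\pi(y))\psi(y)\le2D(t).$$

The left side is $\beta_1^t$ or $e^{-(1-\beta_1)t}$. Both are at least $e^{-2\eta t}$, because $\beta_1\ge1-\eta$ by (1.2), and $1-\eta\ge e^{-2\eta}$ for $0\le\eta\le\frac34$. $\blacksquare$

### 4.1. Exponential Targets

**PROPOSITION 4.2.** *Under* (2.1), *$D(t)\le r^{-(n-1)}e^{-(1-r)^2t/2}$. In discrete time, $D(k)\ge1-r^{2(n-1-k)}$ for $k\le n-1$. Thus for fixed $r$ the running time has order $n$.*

*Proof.* Take $o=0$ and $V(i)=r^{-i}$ in Lemma 4.1(a). For $i\ge1$,

$$\frac{MV(i)}{V(i)}\le1+\frac{r^2}{2}\Big(\frac1r-1\Big)-\frac{1-r}2=1-\frac{(1-r)^2}2.$$

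For the lower bound, put $j=n-1-k$. After $k$ steps from $n-1$, the chain lies in $\{j,\dots,n-1\}$. This set has stationary mass at most $r^{2j}$, since $\pi(i+j)\le r^{2j}\pi(i)$. $\blacksquare$

### 4.2. A Linear Target

The next statement is [4, Proposition 6.2], with numerical constants.

**PROPOSITION 4.3.** *If $\pi(i)\propto i$ on $\{1,\dots,n\}$ and $n\geq2$, then*

$$\tfrac12e^{-18t/n^2}\le D(t)\le2e^{-t/(2n^2)}.$$

*Proof.* The mean step from $i<n$ is $\frac12-\frac{i-1}{2i}=\frac1{2i}$. Take $o=n$ and $V(i)=2-i/n$, so that $1\le V\le 2$ and $V(i)\le n/i$. For $i<n$,

$$MV(i)=V(i)-\frac1{2in}\le\Big(1-\frac1{2n^2}\Big)V(i).$$

This gives the upper bound. For $f(i)=i$,

$$\mathscr E(f|f)=\frac{1-\pi(n)}2=\frac{n-1}{2(n+1)},\qquad \operatorname{var}(f)=\frac{n(n+1)}2-\Big(\frac{2n+1}3\Big)^2=\frac{(n-1)(n+2)}{18}.$$

So Lemma 4.1(b) applies with $\eta=9/((n+1)(n+2))\le\min\{\frac34,9/n^2\}$. $\blacksquare$

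### 4.3. A Target with Two Peaks

Let $n=2m+1$ with $m\ge2$. On $\{0,\dots,n\}$ take

$$\pi(x)=\frac{|x-n/2|+1/2}{Z},\qquad Z=(m+1)(m+2). \tag{4.1}$$

The middle edge has $1/Q=2Z$. On either side of it, reading outward, the values of $1/Q$ are $2Z,\,2Z/2,\dots,2Z/m$. The total resistance is therefore

$$R=\sum_{i=1}^n\frac1{Q(i)}=2Z\Big(1+2\sum_{j=1}^m\frac1j\Big).$$

This is at least $96$ and lies between two universal positive multiples of $n^2\log n$. The following statement thus gives [4, Theorem 6.5], in both discrete and continuous time.

**THEOREM 4.4.** *For the target* (4.1),

$$\tfrac12e^{-18t/R}\le D(t)\le2e^{-t/(2R)}.$$

*Proof.* Put $F(i)=\sum_{y<i}\pi(y)$ and $w(x)=\sum_{i=x+1}^nF(i)/Q(i)$. Then $0\le w\le R$, and for $x<n$,

$$\pi(x)\,(Mw-w)(x)=-F(x+1)+F(x)=-\pi(x).$$

So $V=1+w/R$ takes values in $[1,2]$ and satisfies $MV=V-1/R\le(1-\frac1{2R})V$ away from $n$. Lemma 4.1(a) gives the upper bound.

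For the lower bound, define $f$ by $f(0)=-R/2$ and $f(i)-f(i-1)=1/Q(i)$. This is a form of the logarithmic test function used in [4, 10], and $\mathscr E(f|f)=R$. It is odd about $n/2$, so it has mean zero. On $\{m+1,\dots,n\}$ it is positive and concave, with $f(n)=R/2$. Hence $f(m+1+j)\ge jR/(2m)$ for $0\le j\le m$, and

$$\sqrt{\operatorname{var}(f)}\ \ge\ \sum_x|f(x)|\pi(x)\ \ge\ 2\sum_{j=0}^m\frac{jR}{2m}\cdot\frac{j+1}Z=\frac R3.$$

Apply Lemma 4.1(b) with $\eta=9/R$. $\blacksquare$

## 5. FINAL REMARKS

The proof of Theorem 2.1 uses one feature of the Metropolis rule: a proposed move toward the peak is always accepted. This makes the Dirichlet form half the squared distance, in $\ell^2(\pi)$, between a function and its shift. Geometric decay of $\pi$ makes that shift a strict contraction.

The shift argument does require a single peak, which is why Theorem 4.4 is proved by other means. On grids it gives a bound independent of the side length, but we make no claim that its dependence on the dimension is sharp.
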